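\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\def\En{\mathcal E}
\def\Ex{\mathbb E}
\def\Pr{\mathbb P}
\def\diam{\operatorname{diam}}
\def\cost{\operatorname{cost}}

\title{Random Tree Sketches: Constant Distortion for\\ $p$-Resistance on Graphs and Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $p$-resistance distances interpolate between minimum cuts, effective resistance, and shortest paths. We prove that for each fixed $1<p<\infty$, the $p$-resistance metric of every finite connected weighted graph or hypergraph embeds into a random dominating tree with expected distortion depending only on $p$. The theorem holds for every energy that is the submodular $p$th power of a seminorm vanishing exactly on the constants. Consequently, optimal transport between vertices under any such metric embeds linearly into $\ell^1$ with distortion independent of the number of vertices. For shortest paths, both statements require a logarithmic loss. The constants must grow at least linearly in $p$. For $p\ge2$ we also prove a tail bound on the stretch of a random ultrametric whose linear dependence on $p$ is optimal.
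\end{abstract}

\section{Introduction}

We show that a large family of distances defined by graph signals can be sketched by random trees, with a loss that does not depend on the size of the graph. The trees have the same vertices as the graph, but need not be subgraphs.

Our starting point is the work of Dong and Sawin on coordinated optimal transport (COPT) \cite{DS}. They compare and sketch graphs by transporting vertices at a cost measured through a Gaussian signal. They contrast this \emph{spectral} information, which responds to the number of paths between two places, with \emph{metric} information, which responds to the length of a shortest path. They also retrieve graphs using $\ell^1$ distances between sketches. This raises a basic question. Is vertex transport easier to sketch when the cost counts paths, and if so, which property of the signal is responsible?

For shortest paths the limits are known. Every metric on $N$ points embeds into random dominating trees with distortion $O(\log N)$ \cite{FRT}, and transport on the planar grid already needs distortion $\Omega(\log N)$ in $\ell^1$ \cite{GO,GORY}. Between spectral and metric information lie the $p$-resistances, with $p=2$ corresponding to the Gaussian signal and $p=\infty$ to shortest paths. For fixed $p\neq2$, and for hypergraphs, we know of no earlier general bound on their tree distortion better than $O(\log N)$. We find that the logarithm disappears for every fixed $1<p<\infty$. The cause is not linearity: the proof uses no eigenvectors or random walks, and rests on an inequality for the maximum and minimum of two signals.

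Our \textbf{main contributions} are 1) a tree embedding with distortion $C(p)$ for the resistance metric of every submodular $p$-energy; 2) a linear $\ell^1$ representation of the associated transport distance, with the same distortion; 3) an optimal tail bound for ultrametrics when $p\ge2$, and a lower bound $C(p)=\Omega(p)$. Our upper bound on $C(p)$ is very large, and we do not determine its true growth or analyze running times. The results concern transport within one graph, not the COPT distance between two different graphs.

In \S\ref{s-general} we define the distances. In \S\ref{s-main} we state the main theorem and the properties of resistance behind it. In \S\ref{s-sketch} we describe the construction and discuss prior work. The supplement contains the full proofs.

\section{Vertex distances based on graph signals}\label{s-general}

We begin with \textbf{notation}. Let $V$ be a set of $N\ge2$ vertices, let $1<p<\infty$, and put $q=p/(p-1)$. The letters $C,c$ denote positive constants that depend only on $p$, unless stated otherwise, and may change from line to line. We write $f\vee g$ and $f\wedge g$ for the pointwise maximum and minimum.

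\medskip\noindent{\bf Gaussian signals.} Let $f$ be the centered Gaussian whose covariance is the Laplacian pseudoinverse of a connected graph. Then $\Ex(f(x)-f(y))^2$ is the effective resistance between $x$ and $y$. So when the two graphs coincide and the signal is left unchanged, the objective of \cite{DS} is the cost of a transport plan under effective resistance.

\medskip\noindent{\bf Nonlinear signals.} A \emph{$p$-energy} is a function $\En(f)=\|f\|^p$, where $\|\cdot\|$ is a seminorm on $\mathbb R^V$ that vanishes exactly on the constants, such that
\begin{equation}\label{eq-sub}
\En(f\vee g)+\En(f\wedge g)\le\En(f)+\En(g).
\end{equation}
Its \emph{resistance} is
\[
R(x,y)=\max_{\|f\|\le1}|f(x)-f(y)|^q .
\]
Equivalently, for $x\ne y$ the least energy of a signal with $f(x)-f(y)=a$ is $|a|^pR(x,y)^{1-p}$. Clearly $R^{1/q}$ is a metric, and we will see that $R$ is too. Distances, diameters and closed balls $B(x,r)$ refer to $R$ unless another metric is named.

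The main example is a connected hypergraph with positive weights $c_e$ and
\[
\En(f)=\sum_e c_e\Bigl(\max_e f-\min_e f\Bigr)^p .
\]
For an ordinary edge, \eqref{eq-sub} follows from the convexity of $|t|^p$. For a hyperedge on which $f$ and $g$ have ranges within $[a,b]$ and $[a',b']$, the oscillations of $f\vee g$ and $f\wedge g$ are at most $b\vee b'-a\vee a'$ and $b\wedge b'-a\wedge a'$, which reduces to the case of an edge. For an unweighted graph, $R$ is effective resistance at $p=2$ and tends to shortest-path distance as $p\to\infty$. Another example is a finite subset of a connected Riemannian manifold of dimension less than $p$, with $\En(f)$ the infimum of $\int|\nabla F|^p$ over extensions $F$ of $f$.

Minimizing over extensions also gives a $p$-energy on any $U\subseteq V$, whose resistance is the restriction of $R$. Thus all our results apply to subsets.

\medskip\noindent{\bf Tree distances.} A \emph{tree distance} on $V$ is a pseudometric obtained by mapping $V$ into a tree with nonnegative edge lengths. It is \emph{dominating} if it is at least $R$ on every pair.

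\section{Random tree sketches}\label{s-main}

\begin{theo}\label{main}
For every $1<p<\infty$ there is a constant $C(p)$ such that, for every $p$-energy on a finite set $V$, there is a random tree with vertex set $V$ whose path metric $T$ satisfies, for all $x,y\in V$,
\[
T(x,y)\ge R(x,y)\quad\text{always},\qquad \Ex\,T(x,y)\le C(p)R(x,y).
\]
Each edge $uv$ of the tree has length $R(u,v)$.
\end{theo}

For probability distributions $\mu,\nu$ on $V$, let $W(\mu,\nu)$ be the minimum of $\sum_{x,y}P(x,y)R(x,y)$ over transport plans $P$ with marginals $\mu$ and $\nu$.

\begin{cor}\label{transport}
There is a linear map $\Phi$ from $\mathbb R^V$ to a finite-dimensional $\ell^1$ space such that
$W(\mu,\nu)\le\|\Phi\mu-\Phi\nu\|_1\le C(p)W(\mu,\nu)$ for all $\mu,\nu$.
\end{cor}

\begin{proof}
We follow \cite{Charikar}. The optimal transport cost on a tree is $\sum_{uv}R(u,v)|(\mu-\nu)(S_{uv})|$, where $S_{uv}$ is one side of the edge $uv$. Its expectation is the $\ell^1$ norm of a linear function of $\mu-\nu$. Domination gives the lower bound. Using an optimal plan for $W$ on each tree gives the upper bound.
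\end{proof}

\subsection{Properties of resistance}

For a closed interval $I$, let $f_I$ be $f$ composed with the nearest-point projection onto $I$. Applying \eqref{eq-sub} with $g$ constant shows that
\begin{equation}\label{eq-trunc}
\textstyle\sum_I\En(f_I)\le\En(f)\qquad\text{for intervals with disjoint interiors.}
\end{equation}
A \emph{potential from $x$ to $o$} is a signal $u$ of least energy with $u(o)=0$ and $u(x)=R(x,o)$. Its energy is $R(x,o)$, and by truncation we take $0\le u\le R(x,o)$.

\begin{lemma}\label{potential}
A potential $u$ satisfies $\En(u_I)\le|I|$ for every interval $I$, and $|u(y)-u(z)|\le R(y,z)$ for all $y,z$. In particular, $R$ is a metric.
\end{lemma}

The next lemma says that distant parts of a signal consume separate shares of its energy.

\begin{lemma}\label{local}
Let $0\le f\le a$, and let $y_1,\dots,y_M$ have pairwise distances at least $d>0$. There are signals $0\le f_i\le f$ with disjoint supports and $f_i(y_i)=f(y_i)$, such that
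\[
\textstyle\sum_i\En(f_i)\le\En(f)+M^2(2a)^pd^{1-p}.
\]
In particular, if $f(y_i)=a$ and $f(z_i)=0$ for all $i$, then
\begin{equation}\label{eq-parallel}
\textstyle\sum_i a^pR(y_i,z_i)^{1-p}\le\En(f)+M^2(2a)^pd^{1-p}.
\end{equation}
\end{lemma}

Separating a vertex from all distant vertices at once can be expensive, as the center of a star shows. It is cheap if we only consider earlier vertices in a suitable order.

\begin{lemma}\label{order}
For every $r>0$, the vertices can be ordered so that each $x$ has a signal $0\le\phi_x\le1$, with $\phi_x(x)=1$ and $\En(\phi_x)\le5000^pr^{1-p}$, that vanishes at every earlier $z$ with $R(x,z)\ge r$.
\end{lemma}

\begin{proof}[Proof summary]
Take a peak of least total mass under an energy budget. If it were high at many distant vertices, Lemma \ref{local} would give a smaller one.
\end{proof}

A partition \emph{splits} a set if the set is not contained in one cell.

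\begin{lemma}\label{partition}
Let $r>0$, and let $\ell$ be a pseudometric such that $R(x,y)\ge r$ implies $\ell(x,y)\ge r$; for example, $\ell=R$. There is a random partition into cells of diameter at most $10^{6q}r$ that splits each set $A$ with probability at most $30p\diam_\ell(A)/r$.
\end{lemma}

\begin{proof}[Proof summary]
We penalize the vertices one at a time in the order of Lemma \ref{order}, and record how each penalty raises the cost of a peak at $x$. Nearby vertices see comparable increments, and much of the initial increase comes from vertices near $x$. Cells are sampled according to these increments.
\end{proof}

Now fix a root $o$ and put $H=R(o,\cdot)$. An \emph{$e$-descent} is a map $\omega$ from an interval to $V$ such that
\[
|H(\omega(h))-h|\le e,\qquad R(\omega(h),\omega(h'))\le|h-h'|+e\qquad\text{for all }h,h'.
\]

\begin{lemma}\label{converge}
There is $L=L(p)\ge1$ with the following property. If $e>0$, the maps $\omega,\omega'$ are $e$-descents on $[h_0,h_1]$, and $h_1-h_0\ge L\bigl(R(\omega(h_1),\omega'(h_1))+e\bigr)$, then $R(\omega(h_0),\omega'(h_0))\le Le$.
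\end{lemma}

\begin{proof}[Proof summary]
One potential has slope nearly one along both descents. By \eqref{eq-parallel}, it has too little energy to do so in two distant places.
\end{proof}

\subsection{From spectral to metric information}

As $p$ grows, resistance becomes less sensitive to the number of paths. The next theorem measures the price of this.

\begin{theo}\label{sharp}
There are absolute constants $C,c>0$ such that the following hold.
\begin{enumerate}
\item For every $p\ge2$ and every $p$-energy, there is a random ultrametric $T\ge R$ with $\Pr\bigl(T(x,y)>tR(x,y)\bigr)\le Cp/t$ for all $x,y$ and $t>0$.
\item For every sufficiently large $p$, there is a graph on which every random ultrametric $T\ge R$ has $\Pr\bigl(T(x,y)\ge cpR(x,y)\bigr)\ge1/3$ for some edge $xy$.
\item The constants in Theorem \ref{main} and Corollary \ref{transport} are at least $cp$, even for planar grids.
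\end{enumerate}
\end{theo}

The tail in part 1 just fails to be integrable. Ultrametrics cannot give Theorem \ref{main}, since their expected distortion is unbounded even on paths. The trees must follow the parts of the space that resemble geodesics.

\section{Building a tree from sketches}\label{s-sketch}

{\bf Motivation.} Partitioning at every scale loses a constant per scale. We avoid this loss in two ways. Where all chains of short steps are much longer than the distance they cover, partitions are cheaper than usual. Where some chains are nearly geodesic, they converge, and one tree can follow them across arbitrarily many scales.

\medskip\noindent{\bf Method.} A \emph{sketch} of a set $U$ is a tree distance $D$ on $U$ such that $D(x,y)\ge R(x,y)$ whenever $D(x,y)>0$. Such a pair is \emph{cut}, and the classes of the relation $D=0$ are the \emph{cells}. A random sketch has \emph{stretch} $A$ if $\Ex D\le AR$ and always $D\le A\diam U$. For instance, Lemma \ref{partition} gives cells of diameter at most $\frac14\diam U$, and placing different cells at distance $\diam U$ gives the \emph{plain sketch}, of stretch $A_0=A_0(p)$.

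We \emph{refine} a sketch $D$ by choosing a sketch $D_P$ of each cell $P$ and gluing it, at one of its points, to the location of $P$. If $x\in P$ and $y\notin P$, then $\diam P\le2D(x,y)$. So if every $D_P$ is bounded by $B\diam P$, the refined sketch $D'$ satisfies
\begin{equation}\label{eq-refine}
D'(x,y)\le(1+4B)D(x,y)\qquad\text{on pairs cut by }D.
\end{equation}
In particular, refining a sketch of bounded stretch by sketches of bounded stretch gives bounded stretch.

\subsection{Following nearly geodesic chains}

Fix a root $o$, put $H=R(o,\cdot)$, and let $\kappa>0$. A \emph{ray of resolution $s$ from $x$} is a map $\omega:[0,H(x)]\to V$ with $\omega(H(x))=x$, whose restriction to each interval $[h,H(x)]$ is an $(s+\kappa(H(x)-h))$-descent.

\begin{lemma}\label{rays}
There is $\kappa=\kappa(p)\in(0,1)$ with the following property. If each $x$ has a ray of resolution $s(x)>0$, then there is a random tree distance $T\le2\diam V$ with
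\[
R(x,y)\le2T(x,y)+C\bigl(s(x)+s(y)\bigr),\qquad \Ex\,T(x,y)\le C\bigl(R(x,y)+s(x)+s(y)\bigr).
\]
\end{lemma}

\begin{proof}[Proof summary]
Particles move down the rays and occasionally switch to the most accurate ray in a random neighborhood. Lemma \ref{converge} makes them merge quickly.
\end{proof}

A \emph{chain} is a sequence $x_0,\dots,x_n$, with $n\ge1$, in which consecutive vertices differ. Its \emph{length} is $\sum_iR(x_{i-1},x_i)$ and its \emph{span} is $R(x_0,x_n)$. It is a \emph{$K$-chain} if $n=1$ or its length is at most $K$ times its span. Its \emph{cut length} under a sketch is the total length of its cut steps.

\begin{lemma}\label{chains}
For all $K,\delta>0$ there are $A,\theta>0$, depending only on $p,K,\delta$, such that every set $U$ has a random sketch of stretch $A$ under which every $K$-chain in $U$ of span at least $\delta\diam U$ has expected cut length at least $\theta\diam U$.
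\end{lemma}

\begin{proof}[Proof summary]
We induct on $K$, increasing it by a fixed factor. A chain with no long subchain covered by the induction is nearly geodesic at coarse scales. With probability bounded below, a random root lies almost on it. Lemma \ref{rays} then follows it down to the scales where the induction applies.
\end{proof}

To deduce Theorem \ref{main}, we fix weights on pairs and take a minimal set whose internal cost is at least twice its boundary cost. Minimality and Lemma \ref{chains} give a cheap tree on this set. We collapse the set, repeat, and apply the minimax theorem.

\subsection{Connections to prior work}

Random dominating trees were developed by Bartal \cite{Bartal}, and the optimal bound for general metrics is due to Fakcharoenphol, Rao and Talwar \cite{FRT}. Transport on the grid was shown not to embed into $L^1$ by Naor and Schechtman \cite{NS}, with the sharp order obtained in \cite{GO,GORY}.

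For graphs, the triangle inequality for $p$-resistance is due to Gurvich \cite{Gurvich} and Herbster \cite{Herbster}. Alamgir and von Luxburg \cite{AL} studied the dependence on $p$, and Kalman and Krauthgamer \cite{KK} studied the geometry of the flow metric $R^{1/q}$. Hypergraph energies and resistances appear in \cite{HSJR,FSY}. At the endpoint $p=1$, minimum cuts are represented exactly by the tree of Gomory and Hu \cite{GH}. Our use of \eqref{eq-sub} is a version of their uncrossing argument for signals.

The closest earlier decomposition theorem we draw on is that of Alev, Anari, Lau and Oveis Gharan \cite{AALO}. It removes a small fraction of the edge weight of a graph and leaves pieces of small resistance diameter, with no logarithmic loss. See \cite{PSZZ} for recent work on resistance partitions. These papers concern quadratic energies of graphs.

Random tree embeddings of hyperbolic spaces were studied by Krauthgamer and Lee \cite{KL} and Gartland \cite{Gartland}, and Lemma \ref{rays} is in their spirit. It must cope with an additive error that varies from point to point and grows along each ray. Gartland also embeds powers $d^\alpha$, with $\alpha<1$, of compact metrics of finite Nagata dimension into random ultrametrics. Theorem \ref{main} concerns the exponent $1$.

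We borrow several other ideas. Exponentially distributed cutting radii appear in \cite{Bartal}, repeated sampling of cells in \cite{KT}, and partitions at a varying scale in \cite{LN}. The induction in Lemma \ref{chains} is a form of coarse differentiation \cite{EFW}, combined with the rising sun argument of Riesz.

\section*{Supplement Outline}

We prove the lemmas of \S\ref{s-main} in \S\ref{s-pf1}, the lemmas of \S\ref{s-sketch} in \S\ref{s-pf2}, and the two theorems in \S\ref{s-pf3}.

\section{Full proofs of the properties of resistance}\label{s-pf1}

\begin{proof}[Proof of Lemma \ref{potential}]
Let $r=R(x,o)>0$. We may assume $I\subseteq[0,r]$. Let $u_1,u_2,u_3$ be the truncations of $u$ to $[0,\min I]$, $I$ and $[\max I,r]$, and put $F(a,t,b)=\En(au_1+tu_2+bu_3)$.

If $0\le g\le g'$, $0\le h\le h'$, and $g',h'$ have disjoint supports, then \eqref{eq-sub} gives
\[
\En(g'-h)+\En(g-h')\le\En(g-h)+\En(g'-h').
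\]
We apply this to the parts of the signal above and below the level $\min I$, and then above and below $\max I$. It shows that for $0\le t\le1$, the difference $F(a,1,b)-F(a,t,b)$ is nondecreasing in $a\ge0$ and in $b\ge0$. Hence
\[
(1-t^p)\En(u_I)\le F(1,1,1)-F(1,t,1)\le r-\bigl(r-(1-t)|I|\bigr)^pr^{1-p}.
\]
Dividing by $1-t$ and letting $t\to1$ gives $\En(u_I)\le|I|$.

If $I$ has endpoints $u(y)\neq u(z)$, then $|I|^pR(y,z)^{1-p}\le\En(u_I)\le|I|$, so $|I|\le R(y,z)$. Finally, $R(x,o)=u(x)-u(o)\le R(x,y)+R(y,o)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
Assume $M\ge2$. For $i\ne j$ choose $v_{ij}=-v_{ji}$ with $v_{ij}(y_i)=a$ and energy at most $(2a)^pd^{1-p}$. The signals $w_i=\min_{j\ne i}(v_{ij}\vee0)$ have disjoint supports, $w_i(y_i)=a$, and $\En(w_i)\le M(2a)^pd^{1-p}$ by \eqref{eq-sub}.

Put $f_i=f\wedge w_i$ and $g_i=f\vee w_1\vee\dots\vee w_i$, with $g_0=f$. Disjointness gives $g_{i-1}\wedge w_i=f_i$, so
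\[
\En(f_i)+\En(g_i)\le\En(g_{i-1})+\En(w_i).
\]
Summing proves the first claim. For \eqref{eq-parallel}, note that $f_i(y_i)=a$ and $f_i(z_i)=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{order}]
We build the order from its end. It suffices to find, in any nonempty $U\subseteq V$, a vertex $x$ with a signal of the stated energy that vanishes on $\{z\in U:R(x,z)\ge r\}$. Write $d=R^{1/q}$ and rescale the energy so that $r^{1/q}=1536$. It is then enough to achieve energy $3^p$.

Choose $f:V\to[0,1]$ minimizing $m(f)=\sum_{z\in U}f(z)$ subject to $\max_Uf=1$ and $\En(f)\le1$. The feasible set is compact and contains the constant $1$. Choose $x\in U$ with $f(x)=1$, and let $Y=\{y\in U:f(y)\ge1/2\}$.

Put $M=\lceil2^{p+2}\rceil\le16^p$. Suppose that $Y$ contains $M$ points at pairwise $d$-distance at least $512$. Lemma \ref{local} gives signals with $\sum_i\En(f_i)\le2$ and $\sum_if_i\le f$. Thus
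\[
\sum_i\Bigl(\En(2f_i)+\frac{m(2f_i)}{m(f)}\Bigr)\le2^{p+1}+2<M.
\]
Some summand is less than $1$, and then $2f_i\wedge1$ contradicts the minimality of $f$. So $Y$ is covered by fewer than $M$ balls of $d$-radius $512$.

For each center $y$ with $d(x,y)\ge1024$, choose $v$ with $\|v\|=1$ and $v(x)-v(y)=d(x,y)$. The signal $\psi_y=(1-(v(x)-v)/512)\vee0$ equals $1$ at $x$, vanishes on the ball around $y$, and has energy at most $512^{-p}$. Let $\phi_x$ be the minimum of $(2f-1)\vee0$ and all these $\psi_y$. It vanishes at every $z\in U$ with $d(x,z)\ge1536$, and its energy is at most $2^p+M\,512^{-p}\le3^p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{partition}]
Let $z_1,\dots,z_N$ be the order of Lemma \ref{order} at scale $r_0=160000^qr$. Put $\lambda=5000^pr_0^{1-p}$ and $\Theta=2^{2p+2}\lambda$, so that $\Theta^{1/p}r^{1/q}\le1/2$. For $Z\subseteq V$ define
\[
\Gamma_Z(x)=\min\Bigl\{\En(f)+2\lambda\sum_{z\in Z}f(z)^p:\ f\ge0,\ f(x)\ge1\Bigr\}.
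\]
We take minimizers with values in $[0,1]$. Let $f$ and $g$ be minimizers for $\Gamma_Z(x)$ and $\Gamma_{Z'}(y)$, and let $0\le t\le f(y)$. Testing with $f\vee tg$ and $f\wedge tg$ gives
\begin{equation}\label{eq-gamma}
\Gamma_{Z\cap Z'}(x)+t^p\,\Gamma_{Z\cup Z'}(y)\le\Gamma_Z(x)+t^p\,\Gamma_{Z'}(y).
\end{equation}

Write $\Gamma_j=\Gamma_{\{z_1,\dots,z_j\}}$ and $a_j=\Gamma_j-\Gamma_{j-1}\in[0,2\lambda]$, with $\Gamma_0=0$. If $\Gamma_j(x)\le\Theta$ and $R(x,y)\le r$, the minimizer for $\Gamma_j(x)$ is at least $1/2$ at $y$. Doubling it, and separately using \eqref{eq-gamma} with $t=1/2$, we obtain
\begin{equation}\label{eq-harnack}
\Gamma_j(y)\le2^p\Gamma_j(x),\qquad a_j(y)\le2^pa_j(x).
\end{equation}

Fix $x$, and let $J$ be the first index with $\Gamma_J(x)\ge2\lambda$. Then $z_J$ is no later than $x$, and $\Gamma_J(x)\le4\lambda$. Let $Z$ be the set of $z_j$ with $j\le J$ and $R(x,z_j)\ge r_0$. By \eqref{eq-gamma} with $y=x$ and $t=1$, adding a vertex to a smaller set raises $\Gamma(x)$ at least as much. So $\sum_{z_j\in Z}a_j(x)\le\Gamma_Z(x)\le\En(\phi_x)\le\lambda$, and
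\begin{equation}\label{eq-near}
\sum_{j\le J,\ R(x,z_j)<r_0}a_j(x)\ge\lambda.
\end{equation}

Let $\nu$ be counting measure in $j$ times Lebesgue measure in $t\in(0,2\lambda]$, viewed as a measure on the sets
\[
S=\{y:\ \Gamma_j(y)\le2^{p+2}\lambda,\ a_j(y)\ge t,\ R(y,z_j)\le2r_0\}.
\]
These have diameter at most $4r_0\le10^{6q}r$. For $j$ as in \eqref{eq-near} and $t\le2^{-p}a_j(x)$, two applications of \eqref{eq-harnack} give $S\supseteq B(x,r)$. Likewise, if $S$ meets $B(x,r)$, then $\Gamma_j(x)\le\Theta$ and $t\le2^pa_j(x)$. Therefore
\[
\nu\{S\supseteq B(x,r)\}\ge2^{-p}\lambda,\qquad \nu\{S\text{ meets }B(x,r)\}\le2^p\Theta.
\]

Now we shrink the sets. Put $\beta=\log(1+2^{4p+2})\in(1,5p]$ and $g_S(y)=\min(1,\ell(y,V\setminus S)/r)$, with $g_V=1$. Replace $S$ by $\{g_S>\tau\}$, where $\tau\in[0,1]$ has measure $\beta e^{\beta\tau}d\tau$. The shrunken sets containing $x$ have total measure
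\[
m(x)=\int(e^{\beta g_S(x)}-1)\,d\nu\ge2^{4p+2}\,2^{-p}\lambda=2^p\Theta.
\]
Let $x\in A$ and $\epsilon=\diam_\ell(A)/r$. We may assume $\epsilon\le1/\beta$, so $A\subseteq B(x,r)$. Since $g_S$ oscillates by at most $\epsilon$ on $A$, the shrunken sets that meet $A$ without containing it have measure at most
\[
3\epsilon\beta\int_{S\cap A\neq\emptyset}e^{\beta g_S(x)}\,d\nu\le3\epsilon\beta\bigl(m(x)+2^p\Theta\bigr)\le6\epsilon\beta\,m(x).
\]
Sample shrunken sets independently from the normalized measure, and assign each vertex to the first one containing it. Then $A$ is split only if the first set meeting it fails to contain it. This has probability at most $6\epsilon\beta\le30p\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{converge}]
Put $d=R(\omega(h_1),\omega'(h_1))$. We first find $L_0=L_0(p)$ such that $h_1-h_0\ge L_0(d+e)$ implies
\begin{equation}\label{eq-meet}
R(\omega(h),\omega'(h))\le L_0e\qquad\text{for some }h\in[h_0,h_1-e].
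\end{equation}
Choose $k\ge3$ with $2\bigl(\frac{k-1}{k+3}\bigr)^{p-1}\ge\frac32$, and let $n=\lceil d/e\rceil+4$. For $L_0\ge6k$ we have $h_1-h_0\ge nke+d+2e$.

Let $u$ be a potential from $\omega(h_1)$ to $o$, and put $y_j=\omega'(h_1-jke)$ for $j\le n$. Since $u$ is $1$-Lipschitz and $u\le H$,
\[
h-2e\le u(\omega(h))\le h+e,\qquad h_1-jke-d-2e\le u(y_j)\le h_1-jke+e.
\]
So $u(y_1)-u(y_n)\ge(n-1)a$, where $a=(k-1)e$. Choose $j\ge1$ with $u(y_j)-u(y_{j+1})\ge a$, and let $\alpha=u(y_j)$ and $I=[\alpha-a,\alpha]$.

The points $y=\omega(\alpha+2e)$ and $z=\omega(\alpha-ke)$ are defined. The signal $u$ crosses all of $I$ on each of the pairs $(y,z)$ and $(y_j,y_{j+1})$, and each pair has distance at most $(k+3)e$. If $y\ne y_j$, then \eqref{eq-parallel} for $u_I-\min I$, with Lemma \ref{potential}, gives
\[
\tfrac32a\le a+4(2a)^pR(y,y_j)^{1-p}.
\]
Thus $R(y,y_j)\le Ce$. Comparing $H$ at these points shows that their parameters differ by at most $Ce$. This proves \eqref{eq-meet} with $h=h_1-jke$.

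Now apply \eqref{eq-meet} again starting from $h$, and continue. The parameter drops by at least $e$ each time, and we can continue until $h-h_0<L_0(L_0+1)e$. The triangle inequality then gives $R(\omega(h_0),\omega'(h_0))\le Ce$.
\end{proof}

\section{Full proofs of the sketching lemmas}\label{s-pf2}

\begin{proof}[Proof of Lemma \ref{rays}]
Let $L$ be as in Lemma \ref{converge}. By Lemma \ref{partition} there is $B=B(p)\ge8$ such that, for each $k\in\mathbb Z$, some random partition with cells of diameter at most $B2^k$ keeps each pair at distance at most $8L2^k$ together with probability at least $1/2$. Set
\[
F=22LB,\qquad b=L(F+11B),\qquad\Lambda=100Bb,\qquad\kappa=1/(20\Lambda).
\]

\emph{The particles.} Let $\omega_y$ be the ray from $y$, and call $\tau_y(h)=s(y)+\kappa(H(y)-h)$ its \emph{error} at level $h$. A level has \emph{class} $k$ if it is a positive odd multiple of $\Lambda2^k$. At each such level, independently sample the partition above.

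The particle of $x$ starts on $\omega_x$ at level $H(x)$ and moves down to level $0$. Suppose that it arrives at a level $h$ of class $k$ on the ray $\omega_y$, and that $2^k\le\tau_y(h)<2^{k+3}$. It then \emph{switches} to the ray of least error among those whose position at level $h$ lies in the cell of $\omega_y(h)$. Ties are broken by a fixed order. As errors are bounded below, only finitely many levels matter. The state at a level means the state after any switch there. A particle's error grows at rate $\kappa$ and never increases at a switch.

Two particles on the same ray at the same level stay together. Let $m(x,y)$ be the highest level at which this happens, or $0$ if it never does. Then $m(x,x)=H(x)$ and $m(x,z)\ge m(x,y)\wedge m(y,z)$, so
\[
T(x,y)=H(x)+H(y)-2m(x,y)
\]
is a tree distance, bounded by $2\diam V$.

\emph{Trajectories are descents.} Consider a window $[h_1-w,h_1]$ and a particle with error at most $e$ at $h_1$. Let $\Sigma$ be the sum of $2^k$ over its switches in $[h_1-w,h_1)$, where $k$ is the class of the switch.

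To a switch of class $k$ at $h$, associate the dyadic interval $[h,h+\Lambda2^k)$. At all levels of the window interior to this interval, the error is at least $2^k-\kappa\Lambda2^k\ge2^{k-1}$. So any switch there has class at least $k-3$. Hence each point lies in at most four associated intervals, and the intervals contained in the window contribute at most $4w/\Lambda$ to $\Sigma$. The remaining intervals contain $h_1$. There is at most one of each class, and they have $2^{k-1}\le e$, so they contribute at most $4e$.

A switch moves the particle by at most $B2^k$, and the ray segment ending there has error at most $8\cdot2^k$. The trajectory on the window is therefore an $e'$-descent, where
\begin{equation}\label{eq-traj}
e'=e+\kappa w+2B\Sigma\le9Be+\frac{w}{2b}.
\end{equation}
If the particles of $x$ and $y$ merge, following them to level $m(x,y)$ gives $R(x,y)\le2T(x,y)+9B(s(x)+s(y))$. Otherwise $R(x,y)\le H(x)+H(y)=T(x,y)$.

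\emph{Merging.} We follow two particles in rounds. At the start of a round, at level $h$, let $e$ be the maximum of their two errors and $1/F$ times their distance. Set $e=0$ if they have merged or reached level $0$. If $e>0$, choose $k$ with $2^{k+1}\le e<2^{k+2}$. The round ends at the highest level $h'\le h-\Lambda2^k$ of class $k$, or at $0$ if there is none. It lasts at most $2\Lambda e$, so both errors stay at most $1.1e$.

Suppose that $h'$ exists. The round lasts at least $\Lambda e/4$, so we can divide it into windows of lengths between $be$ and $2be$. By \eqref{eq-traj}, both trajectories are $11Be$-descents on each window. Applying Lemma \ref{converge} to the windows in turn, the distance at the end of each is at most $11LBe=Fe/2$.

There is a better bound just before the switches at $h'$. Any other level of class $k'$ in the last window differs from $h'$ by a nonzero multiple of $\Lambda2^{k'}$, so $2^{k'}\le2be/\Lambda$. Omitting the switch at $h'$, the count above gives $\Sigma\le12be/\Lambda$ on this window, and hence $e'\le2e$. By Lemma \ref{converge}, the particles arrive at $h'$ within distance $2Le<8L2^k$.

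The partition at $h'$ is independent of the past. So with conditional probability at least $1/2$, the particles arrive in one cell. In that case they merge if both errors are at least $2^k$. If not, both leave with error less than $2^k\le e/2$. Thus the next value of $e$ is at most $e/2$ with conditional probability at least $1/2$, and it is always at most $1.1e$. Its conditional expectation is at most $0.8e$.

The expected total duration is therefore at most $10\Lambda$ times the initial value of $e$. We start at level $H(x)\wedge H(y)$. There $e\le C(R(x,y)+s(x)+s(y))$, by \eqref{eq-traj} and $|H(x)-H(y)|\le R(x,y)$. This proves the bound on $\Ex T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{chains}]
We may assume $U=V$ and $\delta\le1$. Put $\Delta=\diam V$, and let $r_*$ be the least nonzero distance. For $K<1$, a $K$-chain is a single step. It is then enough to take a partition from Lemma \ref{partition} with cells of diameter less than $\delta\Delta$, and place the cells at distance $\Delta$.

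We show that the lemma for $K'=K/(1+\xi)$ and all $\delta$ implies the lemma for $K\ge1$, where $\xi>0$ depends only on $p$. We use small constants $c_1,c_2,\epsilon,\xi$, chosen in this order and depending only on $p$.

\emph{Step 1: straight chains.} We may treat boundedly many families of chains separately and choose among their sketches at random. Consider the $K$-chains with span in $[r,2r)$, where $r\in[\delta\Delta/2,\Delta]$ is a power of $2$. Those containing a $K'$-chain of length at least $\xi r$ as a consecutive subchain are handled by the hypothesis with parameter $\xi\delta/(2K)$. Call the others \emph{straight}.

On a straight chain, let the \emph{time} $t_i$ be the length from $x_0$ to $x_i$ divided by $K$. All steps are shorter than $\xi r$, and $t_n\le R(x_0,x_n)<2r$. A subchain that is not a $K'$-chain has span less than $1+\xi$ times its duration. So for $i\le j$,
\begin{equation}\label{eq-straight}
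t_j-t_i-4\xi r\le R(x_i,x_j)\le t_j-t_i+2\xi r.
\end{equation}
The lower bound follows from the upper bound and $t_n\le R(x_0,x_n)$.

Take the order of Lemma \ref{order} at scale $r/2$, and orient each straight chain so that $x_n$ is earlier than $x_0$. Put $\rho=c_1r$ and $\zeta=c_2r$. The \emph{tail} of the chain consists of its vertices of time at least $4\rho$.

\emph{Step 2: a few roots serve all chains.} Sample a partition with cells of diameter at most $C\rho$ that splits each ball of radius $3\rho$ with probability at most $1/2$. We claim that each cell $Q$ has a set $O_Q$ of at most $C$ vertices, such that the tail of each straight chain starting in $Q$ comes within $2\zeta$ of $O_Q$.

Let $x$ be the latest vertex of $Q$, and let $\phi=\phi_x$. For small $c_1$, each such chain has $R(x,x_n)\ge r/2$, so $\phi(x_n)=0$. The energy bound on $\phi$ also gives $\phi(x_i)>1/2$ whenever $t_i\le5\rho$.

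Divide $[0,1/2]$ into $m$ equal intervals $I$, and assume $\xi\le1/(3m)$. Let $y_I$ be the predecessor of the first vertex of the chain with $\phi\le\max I$, and let $z_I$ be the first vertex with $\phi\le\min I$. Then $y_I$ is in the tail. Consecutive subchains from $y_I$ to $z_I$ share one step, so $\sum_IR(y_I,z_I)\le3r$ by \eqref{eq-straight}. By convexity,
\[
\sum_I(2m)^{-p}R(y_I,z_I)^{1-p}\ge2^{-p}(3r)^{1-p}.
\]
Suppose that $M$ of the chains have tails at pairwise distance at least $\zeta$. Apply \eqref{eq-parallel} to each $\phi_I-\min I$, and sum using \eqref{eq-trunc}:
\[
M2^{-p}(3r)^{1-p}\le5000^p(r/2)^{1-p}+M^2(m\zeta)^{1-p}.
\]
Choosing first $M=M(p)$ and then $m=m(p,c_2)$ large makes this false.

So a maximal family of tails at pairwise distance at least $\zeta$ has fewer than $M$ members. By \eqref{eq-straight}, each is covered by $C/c_2$ balls of radius $\zeta$. Their centers form $O_Q$, which proves the claim. If no straight chain starts in $Q$, let $O_Q$ be any singleton.

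\emph{Step 3: the sketch.} For each $Q$, choose a root $o$ uniformly from $O_Q$, and put $H=R(o,\cdot)$. Let $s(x)$ be $r_*$ plus the infimum of the resolutions of rays from $x$. The constant ray shows that $s(x)\le r_*+H(x)$. On $Q$, define the positive $1$-Lipschitz function
\[
\sigma(x)=\min_{y\in Q}\bigl(s(y)+R(x,y)\bigr).
\]
Group the points of $Q$ by $k=\lfloor\tau+\log_2\sigma\rfloor$, with $\tau$ uniform in $[0,1]$. Partition group $k$ into cells of diameter at most $2^{k-1}$ using Lemma \ref{partition}. The resulting cells $P$ satisfy
\begin{equation}\label{eq-whitney}
\diam P\le\min_P\sigma,\qquad \Pr(Y\text{ is split})\le C\diam(Y)/\sigma(x)\quad\text{for }x\in Y\subseteq Q.
\end{equation}

Choose $x_P\in P$, and let $w_P$ attain the minimum defining $\sigma(x_P)$. Independently sample $T$ from Lemma \ref{rays}. Place distinct cells $P,P'$ at distance
\[
2T(w_P,w_{P'})+C\bigl(\sigma(x_P)+\sigma(x_{P'})\bigr).
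\]
This is a tree distance, obtained by attaching leaves, and it is bounded by $C\Delta$. For $x\in P$ we have $R(x,w_P)+s(w_P)\le2\sigma(x_P)\le4\sigma(x)$. So for large $C$ it is a sketch of $Q$. By Lemma \ref{rays} and \eqref{eq-whitney}, its expected value on $x,y$ is at most
\[
C\min\bigl(1,R(x,y)/\sigma(x)\bigr)\bigl(R(x,y)+\sigma(x)\bigr)\le CR(x,y).
\]

Join the trees of the different sets $Q$ to a common center by edges of length $\Delta$. Two points lie in different sets $Q$ with probability at most $CR(x,y)/\rho$, so this sketch of $V$ has stretch at most $C/\delta$. Finally, refine each cell $P$ using the hypothesis with parameters $K'$ and $\epsilon/(2K)$. The stretch remains bounded in terms of $p,K,\delta$.

\emph{Step 4: pieces that get cut.} Fix a straight chain, and let $Q$ contain $x_0$. With probability at least $c$, we have $B(x_0,3\rho)\subseteq Q$, and the root $o$ of $Q$ is within $2\zeta$ of a tail vertex $x^*$, of time $t^*$. Condition on such $Q$ and $o$. Then $H\le4r$ and $\sigma\le5r$ on $Q$.

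We divide the start of the chain into pieces. Put $y_0=x_0$. While $y_j$ has time less than $\rho$, take the shortest subchain from $y_j$ of length at least $\epsilon\sigma(y_j)$, and call its endpoint $y_{j+1}$. Each piece has length at most $(5\epsilon+\xi)r\le\rho$, so all pieces lie in $B(x_0,3\rho)$. A piece is \emph{long} if its length exceeds $2\epsilon\sigma(y_j)$. It is \emph{useful} if it is long or is a $K'$-chain.

Each useful piece has expected cut length at least $\theta'$ times its span, where $\theta'>0$ depends only on $p$ and $K$. Indeed, the last step of a long piece makes up more than half of its length. Either this step joins two cells $P$ and is cut, or it lies in a cell of diameter at most $2\sigma(y_j)$ and the hypothesis applies to it. Any other useful piece lies in one cell with probability at least $1/2$, by \eqref{eq-whitney} for small $\epsilon$. Its span is at least $\epsilon\sigma(y_j)/K$, so again the hypothesis applies.

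It remains to show that the useful pieces have total span at least $\zeta$.

\emph{Step 5: otherwise there is a better ray.} Suppose that their total span is less than $\zeta$. Continue the sequence $y_j$ along the chain to $x^*$, using subchains of duration between $\xi r$ and $2\xi r$, except that the last may be shorter. End the sequence with $o$. Put $\ell_j=R(y_j,y_{j+1})$. By Step 1,
\[
\textstyle\sum_j\ell_j\le t^*+5\xi r+3\zeta,\qquad H(y_0)\ge t^*-4\xi r-2\zeta.
\]
Let $b_j$ be the excess $\ell_j-H(y_j)+H(y_{j+1})\ge0$, plus $\ell_j$ if step $j$ comes from a useful piece. For $\xi\le c_2/9$ we have $\sum_jb_j\le7\zeta$.

Choose $i$ maximizing $\sum_{j<i}(b_j-\kappa\ell_j/4)$. For $j\ge i$, put $a_j=\ell_i+\dots+\ell_{j-1}$. Taking $c_2\le\kappa c_1/200$, maximality gives
\begin{equation}\label{eq-sun}
\sum_{j<i}\ell_j\le\frac{28\zeta}{\kappa}\le\frac\rho4,\qquad\quad
b_i+\dots+b_{j-1}\le\frac{\kappa a_j}4\quad(j\ge i).
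\end{equation}
The pieces of Step 4 end at distance at least $3\rho/4$ from $y_0$. So $y_i$ starts one of these pieces, and all steps after these pieces have $a_j\ge\rho/2$.

We claim that every step $j\ge i$ satisfies
\begin{equation}\label{eq-steps}
\ell_j\le2\epsilon\sigma(y_i)+\kappa a_j/2.
\end{equation}
For a useful piece, \eqref{eq-sun} gives $\ell_j\le\kappa(a_j+\ell_j)/4$, so $\ell_j\le\kappa a_j/2$. For any other piece, $\ell_j\le2\epsilon\sigma(y_j)\le2\epsilon(\sigma(y_i)+a_j)$, and we take $\epsilon\le\kappa/4$. For the later steps, $\ell_j\le2\zeta\le\kappa\rho/4$. This proves the claim. Useful pieces have positive span and $a_i=0$, so the piece at $y_i$ is not useful. In particular, $r_*\le2\epsilon\sigma(y_i)$.

For $0\le a\le H(y_i)$, set $\omega(H(y_i)-a)=y_j$, where $j$ is the last index with $a_j\le a$. By \eqref{eq-sun}, its height differs from $H(y_i)-a$ by at most $(a-a_j)+\kappa a/4$. Its distance to the point assigned to $a'\ge a$ is at most $(a'-a)+(a-a_j)$. Here $a-a_j\le\ell_j$, or $a=a_j$ if $j$ is the final index. So \eqref{eq-steps} shows that $\omega$ is a ray from $y_i$ of resolution $2\epsilon\sigma(y_i)$. Consequently
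\[
\sigma(y_i)\le s(y_i)\le r_*+2\epsilon\sigma(y_i)\le4\epsilon\sigma(y_i)<\sigma(y_i),
\]
a contradiction. The expected cut length of each straight chain is thus at least $c\theta'\zeta$, which completes the induction.
\end{proof}

\section{Full proofs of the theorems}\label{s-pf3}

Fix nonnegative weights $w$ on unordered pairs of distinct vertices. For $U\subseteq V$, let $w(\partial U)$ be the weight of the pairs with exactly one point in $U$, and put
\[
\cost(U)=\sum_{\{x,y\}\subseteq U}w(x,y)R(x,y),\qquad b(U)=w(\partial U)\diam U.
\]
We abbreviate $\sum_{\{x,y\}\subseteq U}w(x,y)T(x,y)$ to $\sum_UwT$.

\begin{lemma}\label{minimal}
There are $A,\alpha,\beta$, depending only on $p$, with the following property. Suppose that $\cost(U)\le2b(U)$ for every nonempty $U\subsetneq S$. Then every nonempty $U\subseteq S$ has a dominating tree distance $T_U\le2A\diam U$ with
\[
\textstyle\sum_UwT_U\le\alpha\cost(U)+\beta\,b(U).
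\]
\end{lemma}

\begin{proof}
Put $C_*=2(1+4A_0)$, $C_0=10^{6q}$, $\delta=1/(8C_0C_*)$ and $K=600p/\delta$. Take the sketch of Lemma \ref{chains} for these parameters, with its constant $\theta$, and refine it by plain sketches. Call the result the \emph{chain sketch}, and let $A\ge A_0$ bound its stretch. Put $\beta=(1+8A)A$.

We induct on $|U|$, the case of one point being trivial. Let $\Delta=\diam U$. If $b(U)\ge C_*\cost(U)$, let $D$ be the plain sketch of $U$ and put $A'=A_0$. Otherwise let $D$ be the chain sketch and put $A'=A$. In both cases the cells $P$ have diameter at most $\Delta/4$.

Refining $D$ by the trees $T_P$ gives a random dominating tree distance $T\le2A\Delta$. Let $\pi(x,y)$ be the probability that $D$ cuts $x,y$, and put $G=\sum_UwR\pi$. Since $\sum_Pb(P)\le b(U)/4+4\sum_UwD$, the inductive hypothesis and \eqref{eq-refine} give
\begin{equation}\label{eq-rec}
\textstyle\Ex\sum_UwT\le\alpha\bigl(\cost(U)-G\bigr)+\beta(1+4A')\cost(U)+\beta\,b(U)/4.
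\end{equation}
In the first case, this is at most $\alpha\cost(U)+\beta b(U)$ by the choice of $C_*$.

In the second case, we show that $G\ge c\cost(U)$. Let $\ell$ be the shortest-path metric on $U$ for the edge lengths $R(x,y)\bigl(1/K+\pi(x,y)/\theta\bigr)$. Every chain of span at least $\delta\Delta$ has length at least $\delta\Delta$ in these units. For $K$-chains this follows from Lemma \ref{chains}, and for other chains from the term $1/K$.

Apply Lemma \ref{partition} with this $\ell$ and $r=\delta\Delta$. Its cells $Q$ have diameter at most $C_0\delta\Delta<\Delta$, so they are proper subsets of $S$. Let $X$ be the weight of the pairs in $U$ that it splits. Then
\[
\cost(U)\le2\sum_Qb(Q)+\Delta X\le2C_0\delta\,b(U)+5\Delta X.
\]
Taking expectations and using $b(U)<C_*\cost(U)$,
\[
\cost(U)\le\frac{\cost(U)}4+\frac{150p}{\delta}\Bigl(\frac{\cost(U)}K+\frac G\theta\Bigr)=\frac{\cost(U)}2+\frac{150p}{\delta\theta}\,G.
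\]
So the choice $\alpha=300p\beta(1+4A)/(\delta\theta)$ makes \eqref{eq-rec} at most $\alpha\cost(U)+\beta b(U)$. In either case, some outcome of $T$ is the required $T_U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $C_1=2(\alpha+\beta+A)$. We first prove, by induction on $|V|$, that for all weights $w$ some dominating tree distance has $\sum_VwT\le C_1\cost(V)$. For one vertex this is trivial.

Choose $S$ minimal under inclusion among the sets with $|S|\ge2$ and $\cost(S)\ge2b(S)$. The set $V$ is one such set. Lemma \ref{minimal} applies to $S$.

Choose $z\in S$, delete the other points of $S$, and move to $z$ the weight of their pairs with points outside $S$. The new instance has cost at most
\[
\cost(V)-\cost(S)+b(S)\le\cost(V)-\cost(S)/2.
\]
Glue its tree to $T_S$ at $z$. The result is dominating by the triangle inequality, and its weighted cost is at most
\[
C_1\bigl(\cost(V)-\cost(S)/2\bigr)+\alpha\cost(S)+(\beta+2A)b(S)\le C_1\cost(V).
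\]

Gupta \cite{Gupta} proved that for any tree metric $T$ restricted to a set $V$, there is a tree with vertex set exactly $V$ whose metric lies between $T$ and $8T$. Shorten each edge $uv$ of that tree to $R(u,v)$. It remains dominating.

Now consider the finite game in which one player chooses a tree on $V$ with edge lengths $R$, the other chooses distinct $x,y$, and the payoff is $T(x,y)/R(x,y)$. Given a mixed strategy $\mu$ on pairs, the weights $w=\mu/R$ yield a tree with payoff at most $8C_1$. The minimax theorem proves the result with $C(p)=8C_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
In this proof all constants are absolute. For part 1, we have $q\le2$. So for each $k\in\mathbb Z$, Lemma \ref{partition} gives a partition with cells of diameter at most $2^k$ that separates $x,y$ with probability at most $CpR(x,y)/2^k$. Use the trivial partition when $2^k\ge\diam V$. For $x\neq y$, let $T(x,y)=2^{k+1}$, where $k$ is the largest index at which they are separated. This is a dominating ultrametric. Summing the probabilities over $2^{k+1}>tR(x,y)$ gives the tail bound.

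For the lower bounds, consider a connected unweighted graph with $m$ edges and shortest-path metric $d$. The signal $d(x,\cdot)$ has energy at most $m$, and each edge has resistance at most $1$. Hence
\[
m^{-1/(p-1)}\,d\le R\le d.
\]
If $p\ge2$ and $m=2^{O(p)}$, then $c_0d\le R\le d$ for an absolute constant $c_0>0$.

For part 2, take a connected cubic graph of girth at least $p$ with $N=2^{O(p)}$ vertices \cite{ES}. For a dominating ultrametric $T$, the classes of the relation $T<c_0p/4$ have $d$-diameter less than $p/4$, so they induce forests. At least a third of the $3N/2$ edges therefore have $T\ge c_0p/4\ge c_0pR/4$. Averaging over edges proves the claim.

For part 3, use the theorem of \cite{GO,GORY} that transport under the shortest-path metric of the $n\times n$ grid has distortion $\Omega(\log n)$ in $L^1$. With $n=\lfloor2^{p/2}\rfloor$, the same holds for $R$, so the constant in Corollary \ref{transport} is at least $cp$. The proof of that corollary transfers the bound to Theorem \ref{main}. For bounded $p$ the claim is trivial, since distortion is at least $1$.
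\end{proof}

\end{document}
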